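# The Probability of Strong Duality: a Determinantal Shapley–Folkman Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lagrangian relaxation is a standard tool for separable nonconvex problems, and the Shapley–Folkman theorem bounds its worst-case error. We compute the distribution of this error for $n$ independent, identically distributed blocks coupled by $d$ constraints. The Hessian of the mean dual function splits as $A+J$, where $J$ comes from jumps across nonconvexities. For a uniformly random right-hand side, the number of convexified blocks has generating function $\det(A+zJ)/\det(A+J)$ given the multiplier, up to an error of $d(d-1)/(2n)$. Only the mean dual function has to be smooth. For nondegenerate mixed-integer convex blocks and a fixed right-hand side, the probability of a zero gap tends to $\det A/\det(A+J)$, and $n$ times the gap converges to an explicit law. A version with a cardinality constraint covers sparse multinomial naive Bayes, whose relaxation had appeared to be exact on synthetic data. For independent counts it is exact with a limiting probability strictly between zero and one, about $0.22$ for uniform counts at $10\%$ sparsity.

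## 1. Introduction

Many large optimization problems consist of nonconvex blocks linked by a few constraints. Dualizing these constraints gives a convex problem of small dimension. By the Shapley–Folkman theorem [20, 4], the relaxation has a solution in which at most $d+1$ blocks are convexified, so the duality gap stays bounded as the number of blocks grows.

Observed gaps are often far smaller. Askari, d'Aspremont and El Ghaoui [3] bounded the gap of sparse multinomial naive Bayes by the contribution of four features. On random data they saw almost no gap, and suggested that strong duality holds there. Hübner [15] found a zero gap on over $80\%$ of days in three European electricity markets, and on under $20\%$ in three others. In a market, a zero gap means that a competitive equilibrium exists. Worst-case bounds do not say how often this happens.

We answer this question for random blocks. Let $h$ be the conjugate of one block and $\lambda^*$ the limiting multiplier. In its simplest form, the answer is
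$$
\mathbb P(\text{zero duality gap})\ \longrightarrow\ \frac{\det \mathbb E\,\nabla^2h(\lambda^*)}{\det \nabla^2\,\mathbb E\,h(\lambda^*)} .
$$
The two matrices differ because averaging turns the kinks of $h$ into curvature. We prove three results.

- For lower semicontinuous blocks and a random right-hand side, we find the joint law of the multiplier and the number of convexified blocks (Theorem 3.4). The error bound is nonasymptotic, depends only on $n$ and $d$, and is attained.
- For mixed-integer convex blocks and a fixed right-hand side, possibly with a cardinality constraint, we show that the gap is of order $1/n$ and identify its limit law (Theorem 3.6). A stochastically bounded number of convex subproblems then certifies a global optimum.
- For sparse naive Bayes with any fixed number of classes, we compute the limiting probability of exactness (Theorem 4.1). For two classes with uniform counts, it tends to zero with the sparsity level.

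**Related Work on Duality Gaps.** The bound of Aubin and Ekeland [4] was refined in [22, 6, 16]. Dey and Xu [11] give smoothness conditions under which the gap tends to zero. Vanishing gaps are also known when a smooth penalty replaces the coupling constraints [23, 7]. Random binary programs have gaps $O(\log^2 n/n)$ [18, 12, 8]. Our use of reduced costs comes from that literature, see also [10]. These are all estimates of the size of the gap.

**Related Work on Exactness.** The closest result is Hübner's [15]. When some blocks are convex and all convex hulls are i.i.d., he bounds the probability of a zero gap from below by a hypergeometric probability. His bound needs no smoothness, but it is zero when every block is nonconvex, as in naive Bayes. For a linear program whose right-hand side is uniform on a zonotope, the optimal basis is drawn in proportion to its volume [13, 14]. Theorem 3.4 is a nonlinear relative of that fact. Baldwin and Klemperer [5] use mixed volumes in a deterministic criterion for equilibrium with indivisible goods.

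## 2. Background on Separable Problems

### 2.1. Notation

We write $[n]=\{1,\dots,n\}$ and $t_+=\max(t,0)$. The conjugate of $f$ is $f^*(\lambda)=\sup_x\{\lambda^\top x-f(x)\}$, and $f^{**}$ is its closed convex envelope. For a finite convex function $g$, the matrix-valued measure $D^2g$ is its distributional Hessian. The mixed discriminant $\operatorname{Det}$ is the symmetric multilinear form on $d\times d$ matrices with $\operatorname{Det}(R,\dots,R)=\det R$.

### 2.2. Problem Setup

Let $f=f(\omega,\cdot)$ be a random proper lower semicontinuous function on $\mathbb R^d$, jointly measurable over a standard probability space $\Omega$. Given independent copies $f_1,\dots,f_n$, consider
$$
\mathrm{OPT}=\inf\Big\{\sum_{i=1}^n f_i(x_i)\ :\ \sum_{i=1}^n x_i=b\Big\}. \tag{P}
$$
Set $h=f^*$, $h_i=f_i^*$ and
$$
\Psi(\lambda)=\sum_{i=1}^n h_i(\lambda)-\lambda^\top b,\qquad \mathrm{gap}=\mathrm{OPT}+\inf\Psi ,
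$$
with $\mathrm{gap}=\infty$ if (P) is infeasible.

The *relaxation* replaces each $f_i$ by $f_i^{**}$. If $\Psi$ has a minimizer $\hat\lambda$ in the interior of its domain, the solutions of the relaxation are exactly the tuples with
$$
x_i\in\partial h_i(\hat\lambda),\qquad \sum_i x_i=b. \tag{1}
$$
Block $i$ is *convexified* if $f_i(x_i)>f_i^{**}(x_i)$, that is, if $x_i$ does not maximize $\hat\lambda^\top x-f_i(x)$. Let $N$ be the least number of convexified blocks in a solution of (1), with $N=\infty$ if there is no such $\hat\lambda$. Then $N=0$ implies a zero gap. The converse holds when $\hat\lambda$ exists and (P) has a solution.

### 2.3. Monge–Ampère Measures

For a finite convex function $g$, put $\mathrm{MA}(g)(B)=\operatorname{vol}\bigcup_{\lambda\in B}\partial g(\lambda)$. Almost every vector is a subgradient of $g$ at no more than one point. We use two further classical facts.

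**(M1)** (See [19].) There are nonnegative measures $\mathrm{MA}(g_1,\dots,g_d)$, symmetric in their arguments and additive and positively homogeneous in each, with $\mathrm{MA}(g,\dots,g)=\mathrm{MA}(g)$. They are vaguely continuous under locally uniform convergence. If the $g_l$ are Lipschitz, the total mass is the mixed volume of the closures of the sets $\operatorname{dom}g_l^*$. If the $\nabla g_l$ are locally Lipschitz, the density is $\operatorname{Det}(\nabla^2g_1,\dots,\nabla^2g_d)$.

**(M2)** (See [1] and [2, Ch. 3].) For $\operatorname{tr}D^2g$-almost every $\lambda$, the set $\partial g(\lambda)$ is a point or a segment. Where it is a segment with unit direction $e$, the density of $D^2g$ with respect to its trace is almost everywhere $ee^\top$.

## 3. The Law of the Duality Gap

### 3.1. Random Right-Hand Side

Here the blocks themselves may be as irregular as in the Shapley–Folkman theorem. Adding a constant to $f$, we normalize $h(0)=0$.

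**Assumption 3.1.** The domain of $f$ lies in a fixed convex body $K$, and $\bar h=\mathbb Eh$ has a locally Lipschitz gradient.

The second condition holds, for example, once an independent Gaussian linear term of any positive variance is added to $f$, since $\bar h$ is then a Gaussian convolution.

If $\partial h(\lambda)$ is a nondegenerate segment, let $\rho(\lambda)$ be the fraction of its length on which $f>f^{**}$. Otherwise put $\rho(\lambda)=0$. For bounded measurable $\zeta(\omega,\lambda)$, let $H[\zeta]$ be the density of the measure $\mathbb E[\zeta D^2h]$. It exists because $\mathbb E D^2h=\nabla^2\bar h\,d\lambda$. Define
$$
A=H[1-\rho],\qquad J=H[\rho],\qquad \det\big(A(\lambda)+zJ(\lambda)\big)=\sum_{j=0}^d p_j(\lambda)z^j .
$$
Both matrices are positive semidefinite, and $A+J=\nabla^2\bar h$.

We need two lemmas. The first is a weighted form of the familiar fact that expectation passes through the mixed volume of independent random bodies.

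**Lemma 3.2.** *Under Assumption 3.1, for bounded measurable $\zeta_1,\dots,\zeta_d$,*
$$
\mathbb E\int\prod_{l=1}^d\zeta_l(\omega_l,\lambda)\,\mathrm{MA}(h_1,\dots,h_d)(d\lambda)=\int\operatorname{Det}\big(H[\zeta_1],\dots,H[\zeta_d]\big)\,d\lambda .
$$
*Almost surely, for $\mathrm{MA}(h_1,\dots,h_d)$-almost every $\lambda$, the sets $\partial h_1(\lambda),\dots,\partial h_d(\lambda)$ are points or segments, and the segments have linearly independent directions.*

**Proof.** The measure $\mathbb P(d\omega)\operatorname{tr}D^2h_\omega(d\lambda)$ has an absolutely continuous second marginal, so it disintegrates as $m_\lambda(d\omega)\,d\lambda$. Let $R(\omega,\lambda)\succeq0$ be the density of $\mathbb P(d\omega)D^2h_\omega(d\lambda)$ with respect to it. We claim that, on $\Omega^d\times\mathbb R^d$,
$$
\mathbb P^{d}(d\omega)\,\mathrm{MA}(h_1,\dots,h_d)(d\lambda)=\operatorname{Det}\big(R(\omega_1,\lambda),\dots,R(\omega_d,\lambda)\big)\prod_{l} m_\lambda(d\omega_l)\,d\lambda. \tag{2}
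$$

It suffices to check sets $E_1\times\dots\times E_d\times B$. Put $\bar h_E=\mathbb E[1_Eh]$. Empirical averages of independent copies of $1_Eh$ converge to $\bar h_E$ locally uniformly, almost surely. Applying linearity and continuity in (M1), one argument at a time, shows that the left side of (2) gives this set mass $\mathrm{MA}(\bar h_{E_1},\dots,\bar h_{E_d})(B)$.

Both $\bar h_E$ and $\bar h-\bar h_E$ are convex. Hence $\nabla\bar h_E$ is locally Lipschitz, with $\nabla^2\bar h_E(\lambda)=\int_ER(\omega,\lambda)\,m_\lambda(d\omega)$. The density formula in (M1) now proves (2).

Integrating $\prod_l\zeta_l$ against (2) gives the first assertion. By (M2) and (2), almost everywhere each $\partial h_l(\lambda)$ is either a point or a segment with $R(\omega_l,\lambda)=e_le_l^\top$. Finally,
$$
\operatorname{Det}(v_1v_1^\top,\dots,v_dv_d^\top)=\det(v_1,\dots,v_d)^2/d!.
$$
By multilinearity, the density in (2) therefore vanishes wherever the directions $e_l$ are dependent. ∎

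The second lemma is deterministic, and locates the solution within these segments. Let $\mathcal M$ be the sum of $\mathrm{MA}(h_{i_1},\dots,h_{i_d})$ over ordered tuples of *distinct* indices in $[n]$.

Call $\lambda$ *simple* if every $\partial h_i(\lambda)$ is a point or a segment, and the segments have independent directions. Write $x_i^\pm(\lambda)$ for the endpoints, in lexicographic order. For $w\in[0,1]^n$, put $x_i(\lambda,w)=(1-w_i)x_i^-(\lambda)+w_ix_i^+(\lambda)$.

**Lemma 3.3.** *Restrict $\mathcal M$ to simple points. The image of $\mathcal M(d\lambda)\,dw$ under $(\lambda,w)\mapsto\sum_ix_i(\lambda,w)$ is at most Lebesgue measure.*

**Proof.** Almost every $b$ has at most one multiplier, so we may treat countably many disjoint Borel pieces of the simple set separately. Choose pieces on which the set $T=\{i:x_i^-\ne x_i^+\}$ is constant and, for each $i\in T$, a fixed hyperplane strictly separates all values of $x_i^-$ from all values of $x_i^+$.

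On such a piece, $b$ determines $(\lambda,w_T)$. Let $\Lambda$ be the image of Lebesgue measure under this map. We must show $\Lambda\ge\mathcal M\otimes dw_T$. By Lusin's theorem and a monotone class argument, it suffices to consider sets $B\times\prod_{i\in T}[w_i^-,w_i^+]$, where $B$ is compact and the $x_i^\pm$ are continuous on $B$.

For $i\in T$, define the convex functions
$$
g_i^\pm(\lambda')=\max_{\lambda\in B}\big\{h_i(\lambda)+x_i^\pm(\lambda)^\top(\lambda'-\lambda)\big\}.
$$
Let $\lambda'\in B$. The maximum equals $h_i(\lambda')$, and $\lambda$ attains it only if $x_i^\pm(\lambda)\in\partial h_i(\lambda')$. Suppose this point were interior to the segment $\partial h_i(\lambda')$. The function $h_i^*(x)-\lambda^\top x$ is affine on that segment and would be minimal at an interior point. The whole segment would then lie in $\partial h_i(\lambda)$, although $x_i^\pm(\lambda)$ is an endpoint of $\partial h_i(\lambda)$.

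So the point is an endpoint of $\partial h_i(\lambda')$, and the separating hyperplane forces it to be $x_i^\pm(\lambda')$. By Danskin's theorem, $\partial g_i^\pm(\lambda')=\{x_i^\pm(\lambda')\}$.

Now set $\tilde h_i=h_i$ for $i\notin T$, and
$$
\tilde h_i=(w_i^+-w_i^-)\,h_i+(1-w_i^+)\,g_i^-+w_i^-\,g_i^+\qquad(i\in T).
$$
On $B$, the set $\partial\tilde h_i$ is the subsegment of $\partial h_i$ with $w_i\in[w_i^-,w_i^+]$. Hence
$$
\Lambda\Big(B\times\prod_{i\in T}[w_i^-,w_i^+]\Big)=\mathrm{MA}\Big(\sum_i\tilde h_i\Big)(B)\ \ge\ \mathcal M(B)\prod_{i\in T}(w_i^+-w_i^-).
$$
For the inequality, expand by multilinearity and keep only the terms formed from distinct $h_i$. Each factor $w_i^+-w_i^-\le1$ occurs at most once in such a term. ∎

**Theorem 3.4 (Determinantal Shapley–Folkman theorem).** *Let Assumption 3.1 hold, and let $b$ be uniform on $nK$ and independent of the blocks. For every Borel set $\mathcal B\subset\mathbb R^d\times\mathbb N$,*
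$$
\Big|\,\mathbb P\big(\hat\lambda\text{ exists and }(\hat\lambda,N)\in\mathcal B\big)-\frac1{\operatorname{vol}K}\sum_{j=0}^d\int 1_{\mathcal B}(\lambda,j)\,p_j(\lambda)\,d\lambda\,\Big|\le\delta,
$$
*where $\delta=1-\prod_{l=0}^{d-1}(1-l/n)$. In particular,*
$$
\Big|\,\mathbb P(\mathrm{gap}=0)-\frac1{\operatorname{vol}K}\int\det A(\lambda)\,d\lambda\,\Big|\le\frac{d(d-1)}{2n}.
$$

**Proof.** Fix the blocks. For almost every $b$ at which the relaxation is feasible, $\hat\lambda$ exists and is unique, and
$$
\operatorname{vol}\{b:\hat\lambda\in B\}=\sum_{(i_1,\dots,i_d)\in[n]^d}\mathrm{MA}(h_{i_1},\dots,h_{i_d})(B).
$$
There are $\delta n^d$ tuples with a repeated index. Each has mass at most $\operatorname{vol}K$, by monotonicity of mixed volumes.

Since $\bar h$ is differentiable, $h$ is almost surely differentiable at any given point. By independence and Fubini's theorem, the blocks outside a tuple are thus differentiable almost everywhere for that tuple's measure. With Lemma 3.2, this shows that $\mathcal M$ is almost surely carried by simple points. Lemma 3.3 then splits Lebesgue measure on the feasible right-hand sides into the image of $\mathcal M(d\lambda)\,dw$ and a nonnegative remainder of mass at most $\delta n^d\operatorname{vol}K$.

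On the first part, $(x_i(\lambda,w))_i$ is the unique solution of (1). A block differentiable at $\lambda$ is not convexified, because its only subgradient is the maximizer of $\lambda^\top x-f_i(x)$. Therefore
$$
\int z^N\,dw=\prod_{i=1}^n\big(1-\rho_i(\lambda)+z\rho_i(\lambda)\big).
$$
For each tuple, the factors outside it equal one almost everywhere. Lemma 3.2 gives
$$
\mathbb E\int_B\int z^N\,dw\,\mathcal M(d\lambda)=(1-\delta)\,n^d\int_B\det(A+zJ)\,d\lambda .
$$

Divide by $n^d\operatorname{vol}K$ and compare coefficients. The law of $(\hat\lambda,N)$ is $1-\delta$ times the claimed measure, plus a nonnegative measure of mass at most $\delta$. The claimed measure has mass $\mathrm{MA}(\bar h)(\mathbb R^d)/\operatorname{vol}K\le1$, which proves the first bound. The second follows because (P) has a solution whenever it is feasible, and $\delta\le d(d-1)/(2n)$. ∎

Up to the error $\delta$, then, $N$ given $\hat\lambda$ is a sum of $d$ independent Bernoulli variables whose means are the eigenvalues of $(A+J)^{-1}J$. The trace of this matrix replaces the dimension in the Shapley–Folkman theorem. The law is exact for $d=1$, and its error vanishes whenever $d=o(\sqrt n)$.

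The error $\delta$ is attained. Let $f$ be a Gaussian linear function restricted to the vertices of a simplex $K$. Then $A=0$ and every tuple has mass $\operatorname{vol}K$, so the formula gives $N=d$ probability one. Tuples with a repeated index give $N<d$, so the true probability is $1-\delta$.

### 3.2. Fixed Right-Hand Side

We now fix $d$, take $b=b_n$ deterministic, and study the size of the gap as well. Suppose $f=\min_{a\in[L]}f^a$, where $L\ge2$ and the *modes* $f^a$ are closed proper convex functions. Their conjugates $h^a$ satisfy $h=\max_ah^a$.

At a point $\lambda$, rank the modes by decreasing $h^a(\lambda)$, with ties going to the smaller index. Let $X(\lambda)$ be the gradient of the first. If $a<a'$ are the first two, put
$$
s(\lambda)=h^a(\lambda)-h^{a'}(\lambda),\qquad v(\lambda)=\nabla h^{a'}(\lambda)-\nabla h^a(\lambda).
$$
Let $s'(\lambda)$ be the first value minus the third, with $s'=\infty$ if $L=2$.

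**Assumption 3.5.** There are a point $\lambda^*$, an open ball $U$ around it, a constant $M$ and a finite measure $\nu$ on $\mathbb R^d$ with the following properties.

1. *Smooth modes.* On $U$, each $h^a$ is finite, and $\nabla h^a$ is bounded by $M$ and $M$-Lipschitz. Almost surely, the $h^a$ are $C^2$ near $\lambda^*$ and only one is maximal there.
2. *Ties have an intensity.* Whenever $\lambda_n\to\lambda^*$, the measures $n\,\mathbb P\big((ns(\lambda_n),v(\lambda_n))\in\cdot\,\big)$ converge vaguely to $ds\,\nu(dv)$, and $n\,\mathbb P(ns'(\lambda_n)\le R)\to0$ for every $R$.
3. *Curvature.* Put $A=\mathbb E\nabla^2h(\lambda^*)$, $J=\int vv^\top d\nu$ and $H=A+J$. One of two cases holds.
   - *Continuous case:* $A\succ0$. We set $\mathbb G=\mathbb R^d$.
   - *Cardinality case:* $L=2$, the last coordinate equals $0$ on $\operatorname{dom}f^1$ and $1$ on $\operatorname{dom}f^2$, $\nu\neq0$, and the leading $(d-1)\times(d-1)$ block $A'$ of $A$ is positive definite. We set $\mathbb G=\mathbb R^{d-1}\times\mathbb Z$.
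4. *Aperiodicity and centering.* The law of $X(\lambda^*)$ is not carried by a coset of a proper closed subgroup of $\mathbb G$. Also $b_n\in\mathbb G$ and $b_n=n\,\mathbb EX(\lambda^*)+o(\sqrt n)$.

Condition 2 holds, for instance, when the modes carry independent additive fixed costs with bounded continuous densities.

To describe the limit, define for $V=(v_1,\dots,v_j)$
$$
\Delta(V)=(-1)^j\det\begin{pmatrix}A&V\\V^\top&0\end{pmatrix}.
$$
If $A\succ0$, this equals $\det A\cdot\det(V^\top A^{-1}V)\ge0$, and the Cauchy–Binet formula gives
$$
\sum_{j=0}^d\frac{z^j}{j!}\int\Delta(V)\,\nu^{j}(dV)=\det(A+zJ). \tag{3}
$$
Nonnegativity and (3) extend to singular $A$ by continuity. In both cases of the assumption $H\succ0$, so we can draw the following objects.

- Draw $(j,V)$ from the probability measure $\Delta(V)\,\nu^j(dV)/(j!\det H)$.
- In the continuous case, draw $w$ uniformly from $[0,1)^j$. In the cardinality case, where $j\ge1$, draw $w_1,\dots,w_{j-1}$ in this way and choose $w_j\in[0,1)$ to make $\sum_lw_l$ an integer.
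- Draw an independent Poisson process $\Pi$ on $\mathbb R\times\mathbb R^d$ with intensity $ds\,\nu(dv)$.

Let $Q(r)=\sup_u\{r^\top u-\frac12u^\top Au\}$. Set $N_\infty=\#\{l:w_l>0\}$ and
$$
\Gamma=\min_{\substack{\xi\in\{0,1\}^j\\ S\subset\Pi\text{ finite}}}\ \sum_{(s,v)\in S}|s|+Q\Big(\sum_{l=1}^j(\xi_l-w_l)v_l+\sum_{(s,v)\in S}\operatorname{sign}(s)\,v\Big). \tag{4}
$$
Here $\xi$ rounds the tied blocks, $S$ switches some nearly tied blocks, and $Q$ is the cost of spreading the imbalance over all the others.

Taking $S=\emptyset$, with $\sum_l\xi_l=\sum_lw_l$ in the cardinality case, shows that $\Gamma<\infty$. Almost surely the $v_l$ are linearly independent and $\inf_\Pi|s|>0$. Hence $\Gamma=0$ exactly when $N_\infty=0$.

**Theorem 3.6 (Limit law of the gap).** *Under Assumption 3.5, $H$ is the Hessian of $\mathbb E[h-h(\lambda^*)]$ at $\lambda^*$, and*
$$
(N,\ n\cdot\mathrm{gap})\ \Longrightarrow\ (N_\infty,\Gamma).
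$$
*In the continuous case,*
$$
\mathbb Ez^{N_\infty}=\frac{\det(A+zJ)}{\det(A+J)},\qquad \mathbb P(\mathrm{gap}=0)\to\frac{\det A}{\det(A+J)} .
$$
*In the cardinality case, write $v=(v',1)$ and let $\bar v$ be the mean of $v'$ under $\nu/\nu(\mathbb R^d)$. Then*
$$
\mathbb P(\mathrm{gap}=0)\to\frac{\det A'}{\det(A'+J')},\qquad J'=\int(v'-\bar v)(v'-\bar v)^\top d\nu . \tag{5}
$$

**Proof.** The multiplier fluctuates on the scale $n^{-1/2}$, while ties are spaced on the scale $1/n$. We study the problem in a fixed window of width of order $1/n$, and then integrate over the position of the window.

*Step 1: the mean response.* Let $\lambda_n\to\lambda^*$ and $u_n\to u$. With $a$ the first mode at $\lambda_n$, put
$$
C_n(u)=n\big[\nabla h^a(\lambda_n+u/n)-\nabla h^a(\lambda_n)\big].
$$
This function is $M$-Lipschitz and vanishes at zero. Dominated convergence gives $\mathbb EC_n(u_n)\to Au$.

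The first mode can change between $\lambda_n$ and $\lambda_n+u_n/n$ only if $|ns(\lambda_n)|\le2M|u_n|$. Outside an event of probability $o(1/n)$, only the first two modes compete. Their scaled difference at the new point is $ns-v^\top u+o(1)$. By condition 2,
$$
n\,\mathbb E\big[X(\lambda_n+u_n/n)-X(\lambda_n)\big]\to Au+\iint v\,\big(1_{s<v^\top u}-1_{s<0}\big)\,ds\,d\nu=Hu .
$$
This holds for all such sequences, so it is uniform over shrinking neighborhoods of $\lambda^*$. Summing over $\lceil\sqrt n\rceil$ equal steps yields
$$
\sqrt n\ \mathbb E\big[X(\lambda^*+t_n/\sqrt n)-X(\lambda^*)\big]\to Ht\qquad\text{whenever }t_n\to t. \tag{6}
$$
This identifies $H$ as the stated Hessian.

*Step 2: a local limit theorem.* Fix $t$ and put $\lambda_n=\lambda^*+t/\sqrt n$. Define
$$
Y_n=b_n-\sum_iX_i(\lambda_n),\qquad \Pi_n=\sum_i\delta_{(ns_i(\lambda_n),\,v_i(\lambda_n))}.
$$
By aperiodicity, the covariance $\Sigma$ of $X(\lambda^*)$ is nonsingular. Let $\gamma_\Sigma$ be the $\mathcal N(0,\Sigma)$ density. Integrals over $\mathbb G$ use counting measure on the factor $\mathbb Z$. We claim that, for continuous compactly supported $\chi$ and $\varphi\ge0$,
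$$
n^{d/2}\,\mathbb E\big[\chi(Y_n)e^{-\Pi_n(\varphi)}\big]\to\gamma_\Sigma(Ht)\ \mathbb Ee^{-\Pi(\varphi)}\int_{\mathbb G}\chi . \tag{7}
$$

Reweight the law of each block by $W=e^{-\varphi(ns,v)}$. Condition 2 gives $(\mathbb EW)^n\to\mathbb Ee^{-\Pi(\varphi)}$. After normalization the blocks are still i.i.d., and their law has changed by $O(1/n)$ in total variation. The vectors $X_i(\lambda_n)$ remain bounded and converge in law to $X(\lambda^*)$. By (6) and the central limit theorem, $Y_n/\sqrt n\Rightarrow\mathcal N(-Ht,\Sigma)$ under the new law.

We now follow the Fourier argument of Stone and Breiman [21, 9]. For large $n$, the characteristic function of one summand has modulus at most $e^{-c|\vartheta|^2}$ near $\vartheta=0$. By aperiodicity, its modulus stays bounded away from one on each compact set of nontrivial characters of $\mathbb G$. Fourier inversion therefore gives $n^{d/2}\mathbb E\chi(Y_n)\to\gamma_\Sigma(Ht)\int\chi$ for every continuous integrable $\chi$ with compactly supported Fourier transform.

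Choose a strictly positive $\chi_0$ of this kind, and apply the limit to each $\chi_0(y)e^{i\vartheta^\top y}$. By Lévy's theorem, the finite measures $n^{d/2}\chi_0(y)\,\mathbb P(Y_n\in dy)$ converge weakly. Testing against $\chi/\chi_0$ proves (7). Multiplying $W$ by $1\{ns'>R\}$ leaves the limit unchanged.

Let $O$ be the intersection of $\mathbb G$ with an open cube centered at zero. Then $n^{d/2}\,\mathbb P(Y_n\in O)\to\gamma_\Sigma(Ht)|O|$. Conditionally on $Y_n\in O$, the following limits hold jointly in distribution:
$$
Y_n\to y,\qquad \Pi_n\to\pi,\qquad n\min_is_i'(\lambda_n)\to\infty,\qquad \frac1n\sum_iC_{n,i}(u)\to Au\ \text{ locally uniformly}. \tag{8}
$$
Here $y$ is uniform on $O$, and $\pi$ is an independent copy of $\Pi$. The last limit follows from Hoeffding's inequality on a finite net of values of $u$. Its exponentially small error survives conditioning on an event of probability of order $n^{-d/2}$.

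*Step 3: the problem in one window.* Consider a deterministic sequence of instances satisfying (8). For $u\in\mathbb R^d$, let $T=\{(s_l,v_l)\}_{l\le j}$ be the points of $\pi$ with $s=v^\top u$.

Call $(y,\pi)$ *regular* if $\pi$ has no repeated point and no point with $s=0$, and there are $u$ and $w$ such that the $v_l$ are linearly independent and
$$
y=Au+\sum_{(s,v)\in\pi}v\,\big(1_{s<v^\top u}-1_{s<0}\big)+\sum_{l=1}^jw_lv_l . \tag{9}
$$
In the continuous case we require $w\in(0,1)^j$. In the cardinality case we require either $j\ge2$ and $w\in(0,1)^j$, or $j=1$ and $w=0$. In that case we also require $s$ to be unbounded below on $\pi$.

For a regular pair, define $N_\infty$ and $\Gamma$ as in (4), using $V$, $w$ and
$$
\tilde\pi=\{(s-v^\top u,\ v):(s,v)\in\pi\setminus T\}.
$$
We show that $N\to N_\infty$ and $n\cdot\mathrm{gap}\to\Gamma$.

By (8), the convex functions $\Phi_n(u')=n[\Psi(\lambda_n+u'/n)-\Psi(\lambda_n)]$ converge locally uniformly to
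$$
\Phi(u')=\tfrac12u'^\top Au'-y^\top u'+\sum_{(s,v)\in\pi}\big(\operatorname{sign}(s)(v^\top u'-s)\big)_+ .
$$
Equation (9) says that $0\in\partial\Phi(u)$. In the continuous case, $u$ is the unique minimizer. In the cardinality case, the minimizers form a bounded, possibly degenerate, segment parallel to the last axis. Its upper end is $u$, since the right derivative there is $\sum_l(1-w_l)>0$. In both cases $(y,\pi)$ determines $(u,T,w)$ uniquely.

Whenever the minimizers of $\Psi$ form a nonempty compact set, choose $\hat\lambda$ to be the lexicographically largest, comparing the last coordinate first. By convexity, $u_n=n(\hat\lambda-\lambda_n)$ is defined for large $n$, is bounded, and has only minimizers of $\Phi$ as limit points. In the cardinality case, $\Psi$ is piecewise linear in the last coordinate with integer slopes. Thus $\Phi_n(u_n+\tau e_d)\ge\Phi_n(u_n)+\tau$ for $\tau>0$, which forces every limit point to be the upper end. So $u_n\to u$ in both cases.

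For large $n$, only the blocks corresponding to $T$ can be tied at $\hat\lambda$. In any solution of (1), such a block has the form
$$
x_i=(1-w_l^n)\nabla h_i^a(\hat\lambda)+w_l^n\nabla h_i^{a'}(\hat\lambda),
$$
and it is convexified exactly when $0<w_l^n<1$. The constraint in (1) gives (9) with $w^n$ in place of $w$, up to $o(1)$. Linear independence yields $w^n\to w$. In the cardinality case with $j=1$, the last constraint makes $w^n$ an integer, so it is eventually zero. Hence $N=N_\infty$ for large $n$.

Next, let $\sigma$ assign a mode to each block. Write $\mathrm{OPT}(\sigma)$ for the value of the resulting convex problem and $\Psi^\sigma$ for its dual function. Then $\mathrm{gap}=\min_\sigma\mathrm{OPT}(\sigma)+\Psi(\hat\lambda)$, and weak duality gives
$$
\mathrm{OPT}(\sigma)+\Psi(\hat\lambda)\ \ge\ c(\sigma):=\sum_i\big(h_i-h_i^{\sigma_i}\big)(\hat\lambda). \tag{10}
$$

For large $n$, every assignment with $nc(\sigma)\le\Gamma+1$ belongs to a fixed finite family. A member of this family is specified by choices $\xi\in\{0,1\}^j$ on $T$ and by a set $S\subset\tilde\pi\cap\{|s|\le\Gamma+2\}$ of blocks switched to their second mode. Let $r$ be the corresponding argument of $Q$ in (4). By (8) and (9), locally uniformly,
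$$
n\big[\Psi^\sigma(\hat\lambda+u'/n)-\Psi(\hat\lambda)\big]\to-\sum_S|s|+r^\top u'+\tfrac12u'^\top Au' .
$$

In the cardinality case, $r_d\ne0$ means that $\sigma$ is infeasible and $Q(r)=\infty$, while $r_d=0$ means that $\Psi^\sigma$ does not depend on the last coordinate. Outside the infeasible case, the limit is therefore strictly convex in all relevant coordinates, and $\Psi^\sigma$ has a critical point within $O(1/n)$ of $\hat\lambda$. The gradients of the chosen modes at that point solve the convex problem. Consequently
$$
n\big(\mathrm{OPT}(\sigma)+\Psi(\hat\lambda)\big)\to\sum_S|s|+Q(r).
$$
Minimizing over the finite family, and excluding all other assignments by (10), gives $n\cdot\mathrm{gap}\to\Gamma$.

*Step 4: averaging over the residual.* Let $\zeta$ be a continuous probability density on $\mathbb R^d$ with compact support. We claim that, for measurable $F\ge0$ that does not depend on the order of the pairs $(v_l,w_l)$,
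$$
\int_{\mathbb G}\mathbb E\big[1_{\text{regular}}\ \zeta(u)\,F(V,w,\tilde\pi)\big]\,dy=\det H\cdot\mathbb EF(V,w,\Pi). \tag{11}
$$
On the left, $\pi$ is Poisson. On the right, the variables are those drawn before (4).

Sum over the possible sets $T$ and use the multivariate Mecke formula [17, Thm. 4.4]. It replaces the sum over $j$-point subsets by integration against $\frac1{j!}\prod_lds_l\,\nu(dv_l)$, with the remaining points forming an independent copy of $\Pi$.

Fix those remaining points and a matrix $V$ with independent columns. Map $(u,w)$ to $(y,s_1,\dots,s_j)$ by (9) and $s_l=v_l^\top u$. Outside a null set, this parametrizes the regular pairs with tie set $T$, and it is injective by the uniqueness in Step 3. It is piecewise affine with linear part $\left(\begin{smallmatrix}A&V\\V^\top&0\end{smallmatrix}\right)$, so its Jacobian is $\Delta(V)$.

In the cardinality case, the row for $y_d$ is $\sum_lw_l$. Replacing $w_j$ by this sum and expanding along that row shows that the map
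$$
(u,w_1,\dots,w_{j-1})\mapsto(y_1,\dots,y_{d-1},s_1,\dots,s_j)
$$
also has Jacobian $\Delta(V)$.

Finally, the shift $(s,v)\mapsto(s-v^\top u,v)$ preserves the law of $\Pi$. Integrating over $u$ leaves $\int\zeta=1$ and proves (11).

*Step 5: averaging over the window.* Let $F_n\ge0$ be functions of the instance such that $\liminf F_n\ge F(V,w,\tilde\pi)$ along every sequence in Step 3 with a regular limit. Wherever $\hat\lambda$ is defined,
$$
1=n^{d/2}\int\zeta\big(n(\hat\lambda-\lambda^*-t/\sqrt n)\big)\,dt .
$$
Multiply by $F_n$ and take expectations. For each $t$, restrict to $Y_n\in O$, and use Skorokhod's representation to make (8) hold almost surely. Apply Fatou's lemma in the expectation and in $t$, and let $O$ increase to $\mathbb G$. By (11),
$$
\liminf_n\mathbb EF_n\ \ge\ \det H\int\gamma_\Sigma(Ht)\,dt\cdot\mathbb EF=\mathbb EF. \tag{12}
$$

Apply (12) to $g(N,n\cdot\mathrm{gap})$ and to $1-g(N,n\cdot\mathrm{gap})$, for continuous $g$ with values in $[0,1]$. This proves convergence in distribution. Moreover $\mathbb P(\mathrm{gap}=0)\ge\mathbb P(N=0)$, while the portmanteau theorem gives $\limsup\mathbb P(\mathrm{gap}=0)\le\mathbb P(\Gamma=0)$. Hence $\mathbb P(\mathrm{gap}=0)\to\mathbb P(N_\infty=0)$.

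In the continuous case $N_\infty=j$, and (3) gives both formulas. In the cardinality case, $N_\infty=0$ means $j=1$. There $\Delta(v)=\det A'$, and taking a Schur complement gives $\det H=\nu(\mathbb R^d)\det(A'+J')$. This proves (5). ∎

In a market, $A$ measures how supply responds to prices through producers who adjust their output. The matrix $J$ measures the response through producers who switch modes. The limiting probability of an equilibrium depends on these two matrices alone.

### 3.3. Primalization

Even when the gap is positive, very little search is needed to close it.

**Algorithm 1 (Exact primalization).**

1. Compute a dual solution $\hat\lambda$.
2. Go through the assignments $\sigma$ by increasing $c(\sigma)$. Solve each convex problem and keep the best value $P$.
3. Stop when the next assignment has $c(\sigma)>P+\Psi(\hat\lambda)$, or when none remain.

**Proposition 3.7.** *Under Assumption 3.5, $\hat\lambda$ exists with probability tending to one, and Algorithm 1 then returns the optimal value of (P). The number $K_n$ of convex problems it solves satisfies $\lim_{R\to\infty}\limsup_n\mathbb P(K_n>R)=0$.*

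**Proof.** Existence follows from Theorem 3.6, since $N_\infty<\infty$. By (10), no discarded assignment improves on $P$. An optimal assignment has $c(\sigma)\le\mathrm{gap}$, so only assignments satisfying this inequality are visited. Along the sequences of Step 3, eventually
$$
K_n\le 2^{\,j+\#\{(s,v)\in\tilde\pi\,:\,|s|\le\Gamma+2\}} .
$$
This bound is almost surely finite under the limit law. Apply (12) to $F_n=1\{K_n\le R\}$ and let $R\to\infty$. ∎

## 4. Sparse Naive Bayes

### 4.1. Multinomial Case

Consider $n$ features and $C\ge2$ classes. Feature $i$ has a vector $q_i\in\mathbb R_+^C$ of class counts. The training problem of [3], written for $C$ classes, is
$$
\phi(k)=\max\Big\{\sum_iq_i^\top\log\theta_i\ :\ \sum_i\theta_i=\mathbf 1,\ \ \theta_i\notin\mathbb R\mathbf 1\text{ for at most }k\text{ indices }i\Big\}.
$$

Multiply the $\theta_i$ by $n$, which shifts the objective by a constant. We obtain (P) with $x=(\theta,e)$ and $b_n=(n\mathbf 1,k)$. Both modes have cost $-q^\top\log\theta$. Mode 1 requires $e=0$ and $\theta\in\mathbb R\mathbf 1$, and mode 2 requires $e=1$.

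Write $g=\mathbf 1^\top q$, $\lambda=-(\mu,\tau)$ and $|\mu|=\mathbf 1^\top\mu$. For $\mu>0$,
$$
h^1=g\log\frac g{|\mu|}-g,\qquad h^2=h^1+\eta_\mu(q)-\tau,\qquad \eta_\mu(q)=\sum_cq_c\log\frac{q_c|\mu|}{g\mu_c}\ge0 .
$$
Minimizing $\Psi$ over $\tau$ and $|\mu|$ leaves a constant plus the sum of the $k$ largest scores $\eta_\mu(q_i)$. Let $\psi(k)\ge\phi(k)$ be the resulting dual bound. For $C=2$ it is the bound of [3].

**Theorem 4.1 (Exactness of the naive Bayes relaxation).** *Let the $q_i$ be i.i.d. with a continuous positive density on $[0,1]^C$, and let $k=\lfloor\kappa n\rfloor$ with $0<\kappa<1$. Then Assumption 3.5 holds in the cardinality case. Thus $n(\psi(k)-\phi(k))\Rightarrow\Gamma$, and $\mathbb P(\psi(k)=\phi(k))$ converges to the ratio (5). This ratio lies strictly between $0$ and $1$.*

**Proof.** We first find $\lambda^*$ by minimizing $\mathbb Eh+|\mu|+\kappa\tau$ over $\mu>0$ and $\tau\in\mathbb R$. Use $h\ge(1-\kappa')h^1+\kappa'h^2$ with $\kappa'=\kappa\pm\varepsilon\in(0,1)$. The objective is then at least a constant plus
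$$
(\kappa-\kappa')\tau+|\mu|-(1-\kappa')\,\mathbb E[g]\log|\mu|-\kappa'\sum_c\mathbb E[q_c]\log\mu_c .
$$
Its sublevel sets are therefore compact, and a minimizer $(\mu^*,\tau^*)$ exists.

The score is analytic and nonconstant in $q>0$, so its law has no atoms. The objective is thus differentiable, and stationarity reads $\mathbb EX(\lambda^*)=(\mathbf 1,\kappa)$. In particular $\mathbb P(\eta_{\mu^*}>\tau^*)=\kappa<1$, so $\tau^*>0$.

The gradients of the two modes are $(g\mathbf 1/|\mu|,0)$ and $(q/\mu,1)$, with division taken entrywise. Condition 1 follows. The second mode makes $A'$ positive definite. It also gives $X(\lambda^*)$ an absolutely continuous component on $\mathbb R^C\times\{1\}$. Both modes occur with positive probability, so condition 4 holds.

For condition 2, write $q=r\omega$ with $\|\omega\|_\infty=1$. If $p$ is the density of $q$, then $(r,\omega)$ has density $r^{C-1}p(r\omega)$ for $r\le1$, and $s=\tau-r\eta_\mu(\omega)$. Change variables from $r$ to $ns$. When $ns$ is bounded and $n$ is large, $r\le1$ forces $\eta_\mu(\omega)\ge\tau^*/2$, so the transformed density, multiplied by $n$, is bounded. By analyticity, $\eta_{\mu^*}(\omega)\ne\tau^*$ for almost every $\omega$. Dominated convergence proves condition 2, with $\nu$ the image of
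$$
\frac{r^{C-1}p(r\omega)}{\eta_{\mu^*}(\omega)}\,1_{r<1}\,d\omega,\qquad r=\frac{\tau^*}{\eta_{\mu^*}(\omega)}, \tag{13}
$$
under $q=r\omega\mapsto v=(q/\mu^*-g\mathbf 1/|\mu^*|,\,1)$. This measure is nonzero because $\kappa>0$, which completes condition 3.

It remains to show $J'\ne0$. The map $q\mapsto v'$ is linear with kernel $\mathbb R\mu^*$. If $v'$ were constant, almost all points $q$ in (13) would lie on one line parallel to $\mu^*$. On the positive part of that line, the score is analytic and tends to zero at infinity. It equals $\tau^*$ at only countably many points, whereas (13) has no atoms. ∎

With the support fixed, the training problem has a closed-form solution. Proposition 3.7 therefore certifies the best set of $k$ features after one dual solve and a stochastically bounded number of closed-form evaluations.

### 4.2. Uniform Counts

Take two classes with independent uniform counts. This is the model of Experiment 6 in [3], before the count vectors are normalized. By symmetry, $\mu^*=(\frac12,\frac12)$. Put
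$$
\ell(t)=\eta_{\mu^*}(1,t)=(1+t)\log\frac2{1+t}+t\log t ,
$$
which decreases from $\log2$ to $0$ on $[0,1]$. Let $\ell(t_*)=\tau^*$ and $r(t)=\tau^*/\ell(t)$. The threshold is determined by
$$
\kappa=\int_0^{t_*}\big(1-r(t)^2\big)\,dt .
$$

Here $v'=(q_1-q_2)(1,-1)$, which has mean zero. The vector $(1,-1)$ spans the range of $J'$ and is an eigenvector of both $A'$ and $J'$. The eigenvalues are $2a$ and $2\gamma$, where $a=\mathbb E[g\,1\{\eta_{\mu^*}>\tau^*\}]$ and $\gamma$ is the integral of $(q_1-q_2)^2$ against (13). Thus
$$
\mathbb P\big(\psi(k)=\phi(k)\big)\to\frac a{a+\gamma},\qquad a=\frac23\int_0^{t_*}(1+t)(1-r^3)\,dt,\qquad \gamma=2\int_0^{t_*}\frac{(1-t)^2r^3}{\ell}\,dt .
$$
Numerical quadrature gives about $0.22$ at $\kappa=0.1$.

As $\kappa\to0$, we have $t_*\to0$ and $r\to1$ uniformly. The integrand of $a$ tends to zero while that of $\gamma$ stays bounded below, so the probability tends to $0$. As $\kappa\to1$, we have $r\to0$ pointwise, and Pinsker's inequality gives $(1-t)^2/\ell\le4$. Then $\gamma\to0$ and $a\to1$, so the probability tends to $1$.

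In the sparse regime, strong duality therefore usually fails. The gap is hard to see because it is of order $1/n$, while a selected feature contributes an amount of order one.

## 5. Conclusion

For random separable problems, the number of convexified blocks follows a determinantal law, and the probability of strong duality is a ratio of determinants. With a random right-hand side, this holds for arbitrary lower semicontinuous blocks on a bounded domain whose mean conjugate is smooth. With a fixed right-hand side and nondegenerate curvature, the gap is smaller than the Shapley–Folkman estimate by a factor of order $n$, and its limit is the Poisson minimization problem (4). That second result keeps $d$ fixed and does not cover pure binary programs, where $A=0$. For sparse naive Bayes on independent continuous counts, the relaxation is exact only part of the time, but a short search recovers a certified optimum.
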